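\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\mas}{\mathrm{mas}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\algref}[1]{Algorithm~\ref{#1}}

\title{From Hidden Graphs to Known Graphs:\\ Exactly $\alpha$ Neighborhoods Make Side-Observations Useful}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial online learning with $k$ actions and side-observations, described by a graph that changes every round. For undirected graphs of independence number $\alpha$, Mannor and Shamir obtained regret $\Ocal(\sqrt{\alpha T\log k})$ when the graphs are known in advance. Later work reached the optimal rate $\sqrt{\alpha T\log(ek/\alpha)}$ when each graph is disclosed after its round. We show that almost none of the graph is needed. Our algorithm attains the optimal rate by looking, after it acts, at the neighborhoods of at most $\alpha$ actions, including the one it played. This number is exact. For every fixed $\alpha\geq 2$, a learner limited to $\alpha-1$ neighborhoods per round suffers regret of order $\sqrt{kT}$, as if it had no side-observations. We also treat directed graphs, and for $\alpha\le\sqrt k$ we determine, up to logarithmic factors, the regret under a limit on the average number of neighborhoods.
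\end{abstract}

\section{Introduction}

In online learning, a learner picks one of $k$ actions in each of $T$ rounds, and tries to earn nearly as much as the best fixed action. The shortfall, or regret, is of order $\sqrt{T\log k}$ if every reward is shown after each round, and of order $\sqrt{kT}$ if only the earned reward is shown. Mannor and Shamir \cite{MS11} connected these cases with a graph $G_t$ on the actions: playing an action also gives an estimate of each neighbor's reward. Their main result \cite[Theorem 2]{MS11} bounds the regret on undirected graphs by $\Ocal(\sqrt{\log(k)\sum_t\alpha(G_t)})$, where $\alpha(G_t)$ is the independence number.

That theorem assumes that the learner knows the graphs, and its authors asked what can be done with partial knowledge. Some knowledge is necessary. The adversary can correlate the visibility of an action with its reward, so the observed rewards may be a biased sample. The usual correction divides each observation by the probability of making it, and computing these probabilities can involve the whole graph.

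For a concrete case, take a network of moving sensors, in which activating one sensor says something about those that overlap it. Finding out which sensors currently overlap a given one takes a message to that sensor. Mapping the entire network in every round is expensive, so we would like to know how many such messages are needed.

We call a request for one neighborhood a \emph{probe}. Probes are made after the action and reveal no rewards. The neighborhood of the played action is free, since the learner sees which observations arrived. Our contributions are the following:
\begin{itemize}
\item We give an algorithm, TsaPiv, that makes at most $\alpha(G_t)-1$ probes in round $t$ on undirected graphs. Its regret is $\Ocal(\sqrt{\log(ek/\bar\alpha)\sum_t\alpha(G_t)})$, where $\bar\alpha$ is the average independence number. This is the best published rate for a learner that is shown all of $G_t$. The number of probes depends on neither $k$ nor $T$.
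\item We prove that not one probe can be saved. For every fixed $\alpha\ge2$, a learner with $\alpha-2$ probes per round has regret $\Omega(\sqrt{kT})$ once $k$ and $T$ are large. Thus a single probe changes the dependence on $k$ from $\sqrt k$ to $\sqrt{\log k}$.
\item For directed graphs, an expected $2\alpha(G_t)$ probes suffice. In contrast, no fixed limit per round suffices, even when $\alpha(G_t)=1$.
\item If the learner may use an average of $q\le\alpha$ probes per round, and $2\le\alpha\le\sqrt k$, then the minimax regret on undirected graphs is $\sqrt{T\min\{k,\alpha^2/q\}}$ up to logarithmic factors in $k$.
\end{itemize}

\subsection{Related Work}

Alon et al.\ \cite{ACGMMS17} and Koc\'ak et al.\ \cite{KNVM14} showed that it is enough to see $G_t$ after acting, and obtained bounds in terms of $\alpha$ for directed graphs; see also \cite{ACDK15,ZL19}. For undirected graphs, Eldowa et al.\ \cite{EECC23} reduced $\log k$ to $\log(ek/\bar\alpha)$, using the Tsallis entropy \cite{AB09,ALT15} with an exponent that depends on $\bar\alpha$. Theirs is the closest upper bound, and we use their regularizer and their way of tuning it. Chen, He and Zhang \cite{CHZ24} proved that $\Omega(\sqrt{\alpha T\log(ek/\alpha)})$ is unavoidable for large $T$, even on a known union of $\alpha$ equal cliques. So the rate cannot be improved as a function of $k$, $\alpha$ and $T$. What we improve is the information needed to attain it. The importance weights used in these works depend on the neighborhood of every observed action, and there can be $\Omega(k)$ such actions when $\alpha=2$. Other refinements \cite{KC23,ZZLM26} take the graph to be fixed and known.

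The closest lower bound is due to Cohen, Hazan and Koren \cite{CHK16}. In our terms, they showed that with no probes the regret is $\Omega(\sqrt{kT})$ on directed graphs of bounded independence number. We use their idea of correlating edges with rewards. Positive results for unseen graphs are available under stochastic assumptions on the edges \cite{KNV16,EFHC22}, which we do not make.

Our estimator has two ancestors. One is geometric resampling \cite{NB16}, applied to graphs in \cite{KNVM14,LY26}, which estimates an inverse probability by a waiting time. That waiting time is not bounded in terms of $\alpha$ (see \secref{sec:examples}). The other is the random pivot procedure from correlation clustering \cite{ACN08}. Our lower bounds combine the change of measure of \cite{ACFS02} with the polynomial method from query complexity \cite{NS94}.

\section{Problem Setting}

We write $[k]=\{1,\ldots,k\}$, and $p(S)=\sum_{i\in S}p_i$ for a distribution $p$. Before the game, an adversary fixes rewards $g_i(t)\in[0,1]$ and graphs $G_t$ on $[k]$, for $t\in[T]$. The neighborhood $N_i(t)$ is the set of actions observed when $i$ is played, and it always contains $i$. The graph is undirected if $j\in N_i(t)$ implies $i\in N_j(t)$.

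The learner is not given the graphs. Round $t$ has three steps:
\begin{enumerate}
\item The learner chooses $i_t$ and earns $g_{i_t}(t)$.
\item It sees $N_{i_t}(t)$, and an estimate $\hat g_j(t)$ for each $j\in N_{i_t}(t)$. As in \cite{MS11}, the estimate has mean $g_j(t)$ given the past and $i_t$, and $|\hat g_j(t)|\le b$ for a known $b\geq1$.
\item It may probe actions one at a time, adaptively. Probing $u$ returns $N_u(t)$.
\end{enumerate}
The regret is
\[
R=\max_j\sum_{t=1}^Tg_j(t)-\E\left[\sum_{t=1}^Tg_{i_t}(t)\right].
\]
Allowing $k-1$ probes per round gives the setting of \cite{ACGMMS17,EECC23}, and allowing none gives that of \cite{CHK16}. Any learner in our setting is also a learner in the setting of \cite{MS11}.

The independence number $\alpha(G)$ is the largest size of a set with no edge, in either direction, between distinct members. We write $\mas(G)$ for the largest size of a set that induces no directed cycle other than self-loops. It equals $\alpha(G)$ for undirected graphs, and never exceeds the clique-partition number. For $m\in[1,k]$, let
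\[
L(m)=2+\log(k/m).
\]

\section{The TsaPiv Algorithm}

TsaPiv (``Tsallis weights with Pivots'') follows the regularized leader. Its new component is the weight $w_j$ given to an observation of action $j$.

After playing $i_t\sim p$, the algorithm draws a \emph{pivot} from $p$, probes it, and deletes its neighborhood. It repeats this on the surviving set $S$ until $i_t$ is deleted. At each step, every observed action that is still in $S$ gains weight $1/p(S)$. Averaged over $i_t$, this gain equals the probability that the action is deleted in that step. If the process is run to the end, each action is deleted exactly once, so its weight has mean one. In an undirected graph the pivots form an independent set. This fact bounds both the number of probes and the variance.

\begin{algorithm}
\caption{The TsaPiv Algorithm}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\theta\in(0,1/2]$, $\eta>0$.
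\FOR{$t=1,\ldots,T$}
\STATE Let $p=p(t)$ minimize $\sum_{s<t}\langle p,\tilde\ell(s)\rangle-\frac{1}{\eta\theta}\sum_jp_j^{1-\theta}$ over distributions on $[k]$
\STATE Play $i_t\sim p$, and see $N_{i_t}(t)$ and the estimates $\hat g_j(t)$
\STATE $S:=[k]$, and $w_j(t):=0$ for all $j$
\WHILE{$i_t\in S$}
\STATE Add $1/p(S)$ to $w_j(t)$ for all $j\in S\cap N_{i_t}(t)$
\STATE Draw $u\in S$ with probability $p_u/p(S)$
\STATE In the undirected setting, leave the loop if $u\in N_{i_t}(t)$
\STATE Probe $u$, and set $S:=S\setminus N_u(t)$
\ENDWHILE
\STATE $\tilde\ell_j(t):=(b-\hat g_j(t))\,w_j(t)$ for $j\in N_{i_t}(t)$, and $\tilde\ell_j(t):=0$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

We say that the algorithm is \emph{tuned to $(m,\lambda)$} if
\[
\theta=\frac1{L(m)},\qquad \eta=\sqrt{\frac{k^\theta}{4b^2\theta\lambda Tm^{1-\theta}}}.
\]
All proofs are given in the appendix.

\subsection{Undirected Graphs}

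\begin{theorem}\label{thm:main}
Suppose that every $G_t$ is undirected. Then \algref{alg:main} always makes at most $\alpha(G_t)-1$ probes in round $t$. If $\sum_t\alpha(G_t)\le mT$ for some $m\in[1,k]$, and the algorithm is tuned to $(m,2)$, then
\begin{equation}\label{eq:main}
R\le 10\,b\sqrt{mT\,\big(2+\log(k/m)\big)}.
\end{equation}
\end{theorem}

Taking $m=\bar\alpha$ gives Theorem 2 of \cite{MS11} up to a constant, together with the smaller logarithm of \cite{EECC23}. As in that theorem, the tuning uses a bound on $\sum_t\alpha(G_t)$. The probing rule uses no such bound. There is also no linear program to solve: the weights take $\Ocal(k\,\alpha(G_t))$ operations, and $p(t)$ is found by a one-dimensional search for a normalizing constant.

\subsection{Directed Graphs}

In a directed graph the pivots need not be independent. They still induce an acyclic graph, and on average each one deletes a fair share of the surviving probability.

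\begin{theorem}\label{thm:directed}
On directed graphs, the number of probes that \algref{alg:main} makes in round $t$ is always at most $\mas(G_t)$, and its expectation is at most $2\alpha(G_t)$. Moreover, for $m\in[1,k]$:
\begin{enumerate}
\item[(a)] If $\sum_t\mas(G_t)\le mT$, then tuning to $(m,2)$ gives \eqref{eq:main}.
\item[(b)] If $\sum_t\alpha(G_t)\le mT$, then tuning to $(m,6L(m))$ gives $R\le17\,b\,L(m)\sqrt{mT}$.
\end{enumerate}
\end{theorem}

Part (a) implies the clique-partition bound of \cite[Theorem 3]{MS11} up to a constant. Part (b) is no worse in order than the bounds of \cite{ACDK15,ZL19}, which use the whole graph.

\subsection{Smaller Budgets}

If only the average number of probes is limited, the learner can probe in a random subset of the rounds, as in label efficient prediction \cite{CLS05}.

\begin{theorem}\label{thm:budget}
Suppose that every $G_t$ is undirected with $\alpha(G_t)\le\alpha$. Let $0\le q\le\alpha$ and $m=\min\{k,\alpha^2/q\}$, where $m=k$ if $q=0$. A variant of \algref{alg:main} makes at most $q$ probes per round in expectation, and has regret $R\le12\,b\sqrt{mT\,L(m)}$.
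\end{theorem}

\section{Lower Bounds}

Both lower bounds use rewards in $\{0,1\}$ and noiseless side-observations. The first concerns a limit that must hold in every round. It applies even if the learner may look at neighborhoods before it acts.

\begin{theorem}\label{thm:threshold}
For every integer $d\geq1$ there are $c_d,k_d>0$ with the following property. Let $k\geq k_d$ and $T\geq k^3$. Consider any learner that sees the neighborhoods of at most $d$ actions per round, counting the action it plays. Then its regret is at least $c_d\sqrt{kT}$
\begin{enumerate}
\item[(a)] on some sequence of rewards and undirected graphs with $\alpha(G_t)\le d+1$ for all $t$, and
\item[(b)] on some sequence of rewards and directed graphs with $\alpha(G_t)=1$ for all $t$.
\end{enumerate}
\end{theorem}

Fix $\alpha\geq2$, let $k$ be large, and let $T$ be large in terms of $k$. Combine part (a), for $d=\alpha-1$, with our upper bounds and the lower bound of \cite{CHZ24}. On undirected graphs of independence number at most $\alpha$, the minimax regret with $q$ probes per round is then of order
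\[
\begin{cases}\sqrt{T\log k}&\text{if } q\geq\alpha-1,\\[2pt] \sqrt{kT}&\text{if } q\le\alpha-2,\end{cases}
\]
with constants that depend only on $\alpha$. Part (b) shows that for directed graphs, the worst-case number of probes cannot be bounded in terms of $\alpha$.

The proof attaches a special action to $d+1$ cliques, with edge densities $x_1,\ldots,x_{d+1}$. The probability of what the learner sees in $d$ other neighborhoods is a polynomial of degree $d$ in $x$. We let the reward of the special action depend on $x$, so that it is good on average but looks neutral in every such view. To stop the learner from recognizing the special action by its own neighborhood, we mix in decoy graphs in which such neighborhoods are common.

The constant $c_d$ is very small for large $d$. The next bound has a universal constant, and only limits the average number of probes.

\begin{theorem}\label{thm:average}
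There is a universal $c>0$ with the following property. Let $k\geq64$, $2\le\alpha\le\sqrt k$, $T\geq k$ and $q\geq0$. Suppose that a learner makes at most $qT$ probes in expectation whenever all graphs are undirected with $\alpha(G_t)\le\alpha$. Then on some such sequence,
\[
R\geq c\sqrt{T\min\left\{k,\frac{\alpha^2}{q\log^2k}\right\}}.
\]
\end{theorem}

This matches \thmref{thm:budget} within a factor $\Ocal(\log^{3/2}k)$. In particular, for $\alpha$ up to $\sqrt k$, the rate of \thmref{thm:main} requires an average of $\alpha/\mathrm{polylog}(k)$ probes.

\section{Examples}\label{sec:examples}

First, take two cliques of size $k/2$ joined by a perfect matching, with the actions relabeled arbitrarily in each round. Every action observes $k/2$ others, and the usual weights involve all of their neighborhoods. Suppose that $p$ spreads mass $1-1/k$ evenly over one clique, and that $i_t$ lies in it. The partner of $i_t$ is then observed with probability at most $3/k$, so geometric resampling waits at least $k/3$ draws on average. Here $\alpha=2$, and TsaPiv makes at most one probe.

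Second, let $k$ sensors move arbitrarily in a square of side $D\geq1$, with two sensors adjacent when they are within distance $1$. Then $\alpha(G_t)=\Ocal(D^2)$. TsaPiv contacts $\Ocal(D^2)$ sensors per round, however many there are, and has regret $\Ocal(bD\sqrt{T\log k})$.

Third, suppose that in every pair of actions, at least one observes the other. Then an average of two probes per round gives regret $\Ocal(b\sqrt T\log k)$, by \thmref{thm:directed}. Yet any fixed limit per round leaves regret $\Omega(\sqrt{kT})$, by \thmref{thm:threshold}.

\section{Discussion}

For undirected graphs, the independence number has two roles. It governs the regret, as Mannor and Shamir showed. It is also exactly the number of neighborhoods per round that a learner needs in order to attain that regret.

Several questions remain. The exact threshold is proved for fixed $\alpha$ and large $k$. For growing $\alpha\le\sqrt k$ we locate it only up to logarithmic factors, and for $\alpha>\sqrt k$ fewer probes may be enough. For directed graphs, we do not know how fast a limit per round must grow with $k$. Finally, our guarantees hold in expectation, and the weights $w_j$ can be large, so a bound that holds with high probability would need another argument.

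\appendix
\section{Proofs}

\subsection{Proof of \thmref{thm:main}}

We use two lemmas. The first is the main step, and bounds the moments of the weights. The second is the standard analysis of the Tsallis regularizer.

Fix a graph, directed or not, and a distribution $p$ with full support. Define the \emph{pivot process} by $S_1=[k]$ and, while $S_r\neq\emptyset$,
\[
u_r\sim p(\,\cdot\mid S_r),\qquad S_{r+1}=S_r\setminus N_{u_r}.
\]
The process ends because $u_r\in N_{u_r}$. All later sets $S_r$ are taken to be empty, and they contribute zero to the sums below. Let $I$ be the set of pivots. Draw $v\sim p$ independently of the process, and set
\begin{equation}\label{eq:w}
w_j=\ind{j\in N_v}\sum_r\frac{\ind{v\in S_r,\ j\in S_r}}{p(S_r)}.
\end{equation}
These are the weights of \algref{alg:main}, with $v=i_t$. Indeed, the algorithm runs the process until $v$ is deleted, and later steps add nothing to \eqref{eq:w}. In an undirected graph, $u_r$ deletes $v$ exactly when $u_r\in N_v$, so leaving the loop early does not change the weights.

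\begin{lemma}\label{lem:key}
For every action $j$, we have $\E[w_j]=1$ and $p_j\,\E[w_j^2]\le2\Pr(j\in I)$.
\end{lemma}
\begin{proof}
Let $B=\{i:j\in N_i\}$, and define
\[
x_r=\ind{j\in S_r}\,\frac{p(B\cap S_r)}{p(S_r)}.
\]
This is the probability, given $u_1,\ldots,u_{r-1}$, that $j\in S_r\setminus S_{r+1}$. Averaging \eqref{eq:w} over $v$ gives
\[
\E[w_j]=\sum_r\E[x_r]=\sum_r\Pr(j\in S_r\setminus S_{r+1})=1.
\]
Since the sets $S_r$ are nested,
\[
w_j^2\le2\sum_{r\le s}\frac{\ind{v\in B\cap S_s,\ j\in S_s}}{p(S_r)\,p(S_s)}.
\]
Average over $v$ again. For $r\le s$ the set $S_r$ is determined by $u_1,\ldots,u_{s-1}$, so
\[
\E[w_j^2]\le2\sum_{r\le s}\E\left[\frac{x_s}{p(S_r)}\right]
=2\sum_{r\le s}\E\left[\frac{\ind{j\in S_s\setminus S_{s+1}}}{p(S_r)}\right]
=2\sum_r\E\left[\frac{\ind{j\in S_r}}{p(S_r)}\right].
\]
Multiplied by $p_j$, the last expression is $2\sum_r\Pr(u_r=j)=2\Pr(j\in I)$.
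\end{proof}

\begin{lemma}\label{lem:ftrl}
Run \algref{alg:main}, tuned to $(m,\lambda)$, with any nonnegative weights $w_j(t)$ that vanish outside $N_{i_t}(t)$. Suppose that they have mean one given the past, and are independent of the estimates $\hat g_j(t)$ given the past and $i_t$. If
\begin{equation}\label{eq:var}
\sum_{t=1}^T\E\left[\sum_jp_j(t)^{1+\theta}w_j(t)^2\right]\le\lambda Tm^{1-\theta},
\end{equation}
then $R\le4b\sqrt{e\lambda mT\,L(m)}$.
\end{lemma}
\begin{proof}
The regularizer is $\sum_jf(p_j)$ with $f(x)=-x^{1-\theta}/(\eta\theta)$. Its range on the simplex is at most $k^\theta/(\eta\theta)$. Since $f'(x)\to-\infty$ as $x\to0$, each $p(t)$ has full support. Let $D_f$ be the Bregman divergence of $f$. The standard bound for following the regularized leader \cite[Chapter 28]{LS20} states that for every action $i$,
\[
\sum_t\Big(\langle p(t),\tilde\ell(t)\rangle-\tilde\ell_i(t)\Big)\le\frac{k^\theta}{\eta\theta}+\sum_{t,j}\sup_{y\geq0}\Big[(p_j(t)-y)\tilde\ell_j(t)-D_f(y,p_j(t))\Big].
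\]
As $\tilde\ell_j(t)\geq0$, we may restrict the supremum to $y\le p_j(t)$. In that range, $f''(y)=(1-\theta)y^{-1-\theta}/\eta\geq p_j(t)^{-1-\theta}/(2\eta)$. So the supremum is at most $\eta\,p_j(t)^{1+\theta}\tilde\ell_j(t)^2$.

Given the past, $\tilde\ell_j(t)$ has mean $b-g_j(t)$. Also $\tilde\ell_j(t)^2\le4b^2w_j(t)^2$. Taking expectations,
\[
R\le\frac{k^\theta}{\eta\theta}+4\eta b^2\lambda Tm^{1-\theta}=4b\sqrt{\lambda mT\,(k/m)^\theta/\theta}.
\]
Finally, $(k/m)^\theta\le e$ and $1/\theta=L(m)$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:main}]
If $r<s$, then $u_s\notin N_{u_r}$. In an undirected graph $I$ is therefore independent, and $|I|\le\alpha(G_t)$. The algorithm does not probe the pivot that deletes $i_t$, so it makes at most $|I|-1$ probes.

Condition on the past. By \lemref{lem:key} and the concavity of $x^\theta$,
\begin{equation}\label{eq:pivotsum}
\sum_jp_j^{1+\theta}\,\E[w_j^2]\le2\,\E\Big[\sum_{j\in I}p_j^\theta\Big]\le2\,\E\big[|I|^{1-\theta}\big].
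\end{equation}
This is at most $2\alpha(G_t)^{1-\theta}$. By Jensen's inequality, $\sum_t\alpha(G_t)^{1-\theta}\le Tm^{1-\theta}$. So \eqref{eq:var} holds with $\lambda=2$, and $4\sqrt{2e}<10$.
\end{proof}

\subsection{Proof of \thmref{thm:directed}}

An edge between distinct pivots can only point from the later one to the earlier one. Hence $|I|\le\mas(G_t)$. This bounds the number of probes, and part (a) follows from \eqref{eq:pivotsum} as before.

Write $\alpha=\alpha(G_t)$. We use Lemma 3 of \cite{MS11}: in an undirected graph with neighborhoods $N'_i\ni i$ and positive weights $\pi_i$, the sum $\sum_i\pi_i/\pi(N'_i)$ is at most the independence number. Apply it to the graph induced on $S_r$, with directions ignored and $\pi=p(\,\cdot\mid S_r)$. Jensen's inequality then gives $\sum_i\pi_i\,\pi(N'_i)\geq1/\alpha$. So for independent $u,u'\sim\pi$, symmetry gives $\Pr(u'\in N_u)\geq1/(2\alpha)$. Therefore
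\begin{equation}\label{eq:decay}
\E[p(S_{r+1})]\le\Big(1-\frac1{2\alpha}\Big)^{r}.
\end{equation}
The pivot $u_r$ is probed only if $i_t\in S_r$. The expected number of probes is thus at most $\sum_r\E[p(S_r)]\le2\alpha$.

For part (b), split the pivots into consecutive blocks of $2\alpha$, numbered $l=0,1,\ldots$. The pivots of block $l$ are distinct members of $S_{2\alpha l+1}$. By concavity and \eqref{eq:decay},
\[
\E\Big[\sum_{j\in I}p_j^\theta\Big]\le(2\alpha)^{1-\theta}\sum_{l\geq0}\E\big[p(S_{2\alpha l+1})^\theta\big]\le2\alpha^{1-\theta}\sum_{l\geq0}e^{-l\theta}\le2\alpha^{1-\theta}\Big(1+\frac1\theta\Big)\le\frac{3\alpha^{1-\theta}}\theta.
\]
With the first inequality in \eqref{eq:pivotsum}, this gives \eqref{eq:var} for $\lambda=6L(m)$. The result follows since $4\sqrt{6e}<17$.

\subsection{Proof of \thmref{thm:budget}}

Tune to $(m,3)$. If $m=k$, make no probes, and use the bandit weights $\ind{i_t=j}/p_j$. Each round then contributes $\sum_jp_j^\theta\le k^{1-\theta}$ to \eqref{eq:var}.

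Otherwise let $\rho=q/\alpha\in(0,1]$, so that $m=\alpha/\rho$. Use the bandit weights for the actions with $p_j\geq1/m$. Each of these has $p_j^\theta\le p_jm^{1-\theta}$, so together they contribute at most $m^{1-\theta}$.

For the other actions, toss an independent coin. With probability $\rho$, run the probing loop and use the weights $w_j/\rho$. Otherwise use weight zero. These weights have mean one, and by \lemref{lem:key} they contribute at most $m^{-\theta}\cdot2\alpha/\rho=2m^{1-\theta}$. The expected number of probes is at most $\rho\alpha=q$. Now apply \lemref{lem:ftrl}, with $4\sqrt{3e}<12$.

\subsection{Proof of \thmref{thm:threshold}}

We start with a lemma that serves both lower bounds. In each round, the adversary draws an independent copy of a random object $\omega$ with finitely many values. It determines the graph, real numbers $h_1,\ldots,h_k$, and a \emph{record} for each action. The record of $u$ includes $N_u$.

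A \emph{view} $V$ consists of a set $U$ of actions and a value for the record of each. We identify $V$ with the event that the records of this fixed set take these values, and write
\[
H_v(V)=\E[h_v\mid V].
\]
Let $V_t$ be the view formed by the actions played or probed in round $t$.

Under $P_0$, the rewards are fair bits, independent of each other and of $\omega$. Under $P_v$, for $v\in[k]$, the only change is that the reward of $v$ has mean $1/2+\epsilon h_v$ given $\omega$.

\begin{lemma}\label{lem:test}
Suppose that $\E[h_v]\geq1/2$ for all $v$, that $|H_v(V_t)|\le M$ whenever $v\in N_{i_t}(t)$, and that
\[
\sum_{t=1}^T\E_0\Big[\sum_{v\in N_{i_t}(t)}H_v(V_t)^2\Big]\le\kappa kT.
\]
Suppose also that $k\geq8M$, and that $\epsilon=1/(12M\sqrt{\kappa T})$ always satisfies $\epsilon|h_v|\le1/4$. Then on some realization of the graphs and rewards, $R\geq\sqrt{T/\kappa}/(48M)$. This holds even if probes may precede the action.
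\end{lemma}
\begin{proof}
The transcript of a round lists the learner's choices, the view, and the observed rewards. Condition on the earlier transcripts. The probability of the next transcript is a product of two factors. The first is the product of the learner's choice probabilities, which is the same under $P_0$ and $P_v$. The second is the probability of the given records and rewards. Under $P_0$ it equals $\Pr(V_t)\,2^{-|N_{i_t}(t)|}$. Under $P_v$ it is multiplied by $1+Y$, where
\[
Y=2\epsilon\,(2g_v(t)-1)\,H_v(V_t)\,\ind{v\in N_{i_t}(t)}.
\]
We have $|Y|\le1/2$. Also $Y$ has conditional mean zero under $P_0$, because $1+Y$ is a likelihood ratio. Using $-\log(1+Y)\le-Y+Y^2$ and the chain rule, the divergence $\mathrm{KL}_v$ from the law of the full transcript under $P_0$ to its law under $P_v$ satisfies
\[
\frac1k\sum_v\mathrm{KL}_v\le4\epsilon^2\kappa T.
\]
Let $T_v$ be the number of rounds with $i_t=v$. By the inequalities of Pinsker and Jensen,
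\[
\frac1k\sum_v\E_v[T_v]\le\frac Tk+T\sqrt{2\epsilon^2\kappa T}\le\frac T{4M}.
\]

We next bound the learner's reward under $P_v$, again given the earlier transcripts. The action is chosen before any reward of the round is seen. So its conditional law is the same under $P_0$ and $P_v$, and playing an action other than $v$ earns $1/2$ on average. The expected excess over $1/2$ is therefore
\[
\E_0\big[(g_v(t)-\tfrac12)(1+Y)\ind{i_t=v}\big]=\epsilon\,\E_0\big[H_v(V_t)\ind{i_t=v}\big]\le\epsilon M\Pr(i_t=v).
\]
Action $v$ itself has expected excess at least $\epsilon/2$ in each round. Hence the expected regret against $v$ under $P_v$ is at least $\epsilon(T/2-M\E_v[T_v])$. The average of this over $v$ is at least $\epsilon T/4$. The graphs and rewards are drawn independently of the learner, so some realization has regret at least this large.
\end{proof}

For the theorem, the record of an action is just its neighborhood. By adding probes whose answers are ignored, we may assume that every view has exactly $d$ actions. Put $n=d+1$.

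\paragraph{Part (a): interpolation.}
Fix a set $\Theta$ of $n$ numbers in $[1/4,3/4]$. Let $X\subset\mathbb{R}^n$ consist of the vectors with one coordinate equal to $1$ and all others in $\Theta$.

Suppose that a polynomial $f$ of degree at most $d$ vanishes on $X$. Its restriction to the hyperplane $x_a=1$ vanishes on a grid with $n>d$ points per axis, and so is zero. Thus $f$ is divisible by $\prod_{a=1}^n(1-x_a)$, which has degree $n$. This forces $f=0$. So polynomials of degree at most $d$ are determined by their values on $X$, and $f(0)$ is a linear function of those values. Hence there is a function $h:X\to\mathbb{R}$ such that, for $x$ uniform on $X$,
\begin{equation}\label{eq:interp}
\E[h(x)f(x)]=f(0)\quad\text{whenever }\deg f\le d.
\end{equation}
In particular $\E[h(x)]=1$.

\paragraph{Planted graphs.}
Draw a special action $s\in[k]$ and a vector $x\in X$, uniformly and independently. Give every other action an independent uniform color in $[n]$. Join all pairs of the same color. Join each pair of different colors with probability $1/2$, and join $s$ to each action of color $a$ with probability $x_a$, all independently. Some $x_a$ equals $1$, so the graph is covered by $n$ cliques, and its independence number is at most $n$.

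For a view $V$ on a set $U$, let $f_{V,v}(x)$ be its probability in a planted graph, given $s=v$ and $x$. We consider two cases.

\emph{Case 1: $v\notin U$, and $v$ lies in one of the neighborhoods in $V$.} Given the colors, the probability of $V$ is a factor free of $x$, times one factor for each $u\in U$. If $u$ has color $a$, that factor is $x_a$ when $v\in N_u$, and $1-x_a$ otherwise. At least one factor is of the first kind. So $f_{V,v}$ is given by a polynomial of degree at most $d$ that vanishes at $0$. By \eqref{eq:interp},
\begin{equation}\label{eq:case1}
\E[h(x)f_{V,v}(x)]=0.
\end{equation}

\emph{Case 2: $v\in U$.} Write $U=\{u_1,\ldots,u_d\}$. The view is described by the matrix $A_{ll'}=\ind{u_{l'}\in N_{u_l}}$ and by the patterns $\xi^j=(\ind{j\in N_{u_l}})_{l\le d}$ for $j\notin U$. Condition on $s=v$, on $x$, on the colors in $U\setminus\{v\}$, and on $A$. The patterns are then independent, with a common law $\nu$ on $\{0,1\}^d$.

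Each member of $U$ is joined with probability one to exactly one color. Since $d<n$, some color is left over. An action of that color is joined to the members of $U$ independently, with probabilities in $[1/4,3/4]$. So every pattern has $\nu(\xi)\geq4^{-d}/n$. With $\mu=4^{-d}/n^2$, we get in particular
\begin{equation}\label{eq:positive}
\nu(\xi)\geq d\mu\quad\text{for every column $\xi$ of $A$}.
\end{equation}
Let $\Fcal$ be the set of all pairs $(A,\nu)$ that can arise in this way. It is finite and depends only on $d$.

\paragraph{Decoy graphs.}
Draw $(A,\nu)$ uniformly from $\Fcal$. Give each action an independent type, which is either an index or a pattern. Each index $l\in[d]$ has probability $\mu$. Each pattern $\xi\in\{0,1\}^d$ has probability
\[
\nu(\xi)-\mu\cdot\big|\{l:\text{column $l$ of $A$ equals }\xi\}\big|.
\]
These numbers are nonnegative by \eqref{eq:positive}, and the probabilities of all types sum to one. Join types $l$ and $l'$ when $A_{ll'}=1$. Join types $l$ and $\xi$ when $\xi_l=1$. Join any two actions whose types are patterns. Since $A_{ll}=1$, this graph is covered by $d+1=n$ cliques.

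Return to Case 2. With probability $\mu^d/|\Fcal|$, the decoy uses a given pair $(A,\nu)$ and gives each $u_l$ the type $l$. The matrix on $U$ is then $A$. An outside action of type $l$ shows column $l$ of $A$ as its pattern, and one of type $\xi$ shows $\xi$. So the outside patterns are independent with law exactly $\nu$. The planted law of the view is a mixture of such laws, and therefore
\begin{equation}\label{eq:case2}
f_{V,v}(x)\le K\,{\Pr}_{\mathrm{decoy}}(V),\qquad\text{where } K=|\Fcal|\,\mu^{-d}.
\end{equation}

\paragraph{Conclusion of part (a).}
In each round, use a planted graph or a decoy graph, with probability $1/2$ each. Set $h_v=2k\,h(x)$ if the graph is planted with $s=v$, and $h_v=0$ otherwise. Then $\E[h_v]=1$, and
\[
H_v(V)=\frac{\E[h(x)f_{V,v}(x)]}{\Pr(V)}.
\]
Let $M=2K\max_X|h|$, which depends only on $d$. Consider an observed action $v$. If it was neither played nor probed, then $H_v(V_t)=0$ by \eqref{eq:case1}. Otherwise $|H_v(V_t)|\le M$ by \eqref{eq:case2}, because $\Pr(V)\geq\frac12\Pr_{\mathrm{decoy}}(V)$. At most $d$ actions are of the second kind, so we may take $\kappa=dM^2/k$ in \lemref{lem:test}.

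For $T\geq k^3$ we have $\epsilon\le1/(12M^2k)$, while $|h_v|\le kM$. So the lemma applies once $k\geq8M$, and gives
\[
R\geq\frac{\sqrt{kT}}{48M^2\sqrt d}.
\]

\paragraph{Part (b).}
Only the two graph distributions change. Let $X$ be a set of $d+1$ numbers in $(0,1)$. Lagrange interpolation gives $h$ satisfying \eqref{eq:interp} for polynomials in one variable.

In a planted graph, the actions other than $s$ form a uniformly random tournament with self-loops. The action $s$ observes every action, and each other action observes $s$ independently with probability $x$. Every pair has an edge, so the independence number is $1$. In Case 1, $f_{V,v}$ is a multiple of $x^r(1-x)^{d-r}$ with $r\geq1$, so \eqref{eq:case1} holds. In Case 2, $\nu$ is uniform on the patterns with a $1$ in the coordinate of $v$. Every column of $A$ is such a pattern, so \eqref{eq:positive} holds.

In a decoy graph, draw the types as before. Type $l$ observes type $l'$ when $A_{ll'}=1$, and observes type $\xi$ when $\xi_l=1$. An action whose type is a pattern observes every action. Since $A_{ll'}+A_{l'l}\geq1$, the independence number is again $1$. The proof of \eqref{eq:case2} and the conclusion are unchanged.

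\subsection{Proof of \thmref{thm:average}}

Let $\delta=\min\{1,8\log(k)/\alpha\}$. Since $\alpha\le\sqrt k$, we have $\delta^2k\geq1$. Below, $C$ denotes a universal constant whose value may change from line to line.

\paragraph{The graphs.}
Give each action $v$ an independent type. It consists of a uniform color in $\{1,2\}$ and an independent uniform number $y_v\in\{1,4/3\}$. Let $h_v=8$ if $y_v=1$, and $h_v=-6$ otherwise. Then $\E[h_v]=1$ and $\E[h_vy_v]=0$. Given the types, join distinct actions $u,v$ independently with probability $W_{uv}$, defined as follows:
\begin{itemize}
\item If $\delta=1$, then $W_{uv}=1$ for equal colors, and $W_{uv}=y_uy_v-1$ for different colors.
\item If $\delta<1$, then $W_{uv}=\frac9{16}\delta\,y_uy_v$, which lies in $[\delta/2,\delta]$.
\end{itemize}
In both cases $0\le W_{uv}\le\delta$, and
\begin{equation}\label{eq:zero}
\E[h_vW_{uv}\mid\text{type of }u]=0.
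\end{equation}
Indeed, the left side is $\frac12\cdot1+\frac12\cdot(0-1)$ in the first case, and a multiple of $\E[h_vy_v]$ in the second.

Call the graph \emph{good} if its independence number is at most $\alpha$, and each action has at most $2\delta k$ neighbors besides itself. Let $\gamma$ be the probability that it is not good. If $\delta=1$, two cliques cover the graph, so $\gamma=0$. If $\delta<1$, then $\delta k\geq64\log k$, and a union bound and Chernoff's bound give
\[
\gamma\le\big(ke^{-\delta\alpha/4}\big)^{\alpha+1}+ke^{-\delta k/3}\le k^{-2}.
\]
Let $\omega$ consist of the types and the graph, conditioned on the graph being good. The record of an action is its type and its neighborhood. After this conditioning, $\E[h_v]\geq1-16\gamma\geq1/2$.

\paragraph{The information in one round.}
Fix the earlier transcripts, let the rewards be fair bits, and let $r$ be the number of probes in the round. We may assume that no probe is repeated, so $r\le k$. Write $N=N_{i_t}(t)$.

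We first work without the conditioning, letting the learner behave arbitrarily on views that no good graph produces. Denote expectations and posterior means in this model by $\E^\circ$ and $H_v^\circ$. Given a view, the types of the actions outside it are independent. The posterior of each depends only on the types in the view and on its own edges to them.

Condition on the record of $i_t$, and let $v\in N\setminus\{i_t\}$. At this point $H^\circ_v=0$, by \eqref{eq:zero}. Follow $H_v^\circ$ through the probes, and freeze it when the learner stops or decides to probe $v$. This is a martingale with values in $[-8,8]$. Once the type of the next probed action $u$ is revealed, the increment depends only on whether $u$ and $v$ are joined. That event has probability at most $\delta$, so the increment has conditional variance at most $256\delta$. The second moment of the final value is thus at most $256\delta$ times the conditional mean of $r$. Each of the at most $1+r$ actions in the view has $(H_v^\circ)^2\le64$. Altogether,
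\[
\E^\circ\Big[\sum_{v\in N}H_v^\circ(V_t)^2\Big]\le64\,\E^\circ[1+r]+256\,\delta\,\E^\circ\big[r(|N|-1)\big].
\]
Splitting according to whether the graph is good gives
\[
\E^\circ[r]\le\E_0[r]+k\gamma,\qquad \E^\circ\big[r(|N|-1)\big]\le2\delta k\,\E_0[r]+k^2\gamma.
\]
So the previous bound is at most $C(1+\delta^2k\,\E_0[r])$.

Now restore the conditioning. Let $\gamma(V)$ be the probability that the graph is not good, given the view $V$. Then $|H_v(V)-H_v^\circ(V)|\le16\gamma(V)$, and $\E^\circ[\gamma(V_t)]=\gamma$. Conditioning at most doubles any probability. Hence
\[
\E_0\Big[\sum_{v\in N}H_v(V_t)^2\Big]\le4\,\E^\circ\Big[\sum_{v\in N}H_v^\circ(V_t)^2\Big]+1024\,k\gamma\le C\big(1+\delta^2k\,\E_0[r]\big).
\]

\paragraph{Conclusion.}
Every graph used is good, so the learner makes at most $qT$ probes in expectation under $P_0$. Summing over the rounds, we may take $M=8$ and $\kappa=C(1/k+q\delta^2)$ in \lemref{lem:test}, with $C\geq1$. We have $k\geq8M$. Also $\kappa T\geq1$, so $\epsilon|h_v|\le1/12$. The lemma gives
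\[
R\geq\frac1{384}\sqrt{\frac{T}{C(1/k+q\delta^2)}},
\]
and the theorem follows from $\delta\le8\log(k)/\alpha$.

\end{document}
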